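\documentclass[acmsmall,nonacm]{acmart}
\usepackage{mathpartir}
\usepackage{booktabs}

\newtheorem{requirement}{Requirement}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{\emph{#1.}}\ }
\newcommand{\pfcase}[1]{\par\smallskip\noindent\emph{Case} #1.\ }
\newcommand{\rn}[1]{\textsc{#1}}
\newcommand{\RF}{\ensuremath{\lambda_{RF}}}
\newcommand{\Int}{\mathsf{Int}}
\newcommand{\Bool}{\mathsf{Bool}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\ty}{\mathsf{ty}}
\newcommand{\self}{\mathsf{self}}
\newcommand{\rt}[2]{#1\{z:#2\}}
\newcommand{\fun}[3]{#1{:}#2\to #3}
\newcommand{\exi}[3]{\exists #1{:}#2.\,#3}
\newcommand{\all}[3]{\forall #1{:}#2.\,#3}
\newcommand{\letin}[3]{\mathsf{let}\ #1=#2\ \mathsf{in}\ #3}
\newcommand{\er}[1]{\lfloor #1\rfloor}
\newcommand{\wf}{\vdash_{w}}
\newcommand{\sub}{\preceq}
\newcommand{\imp}{\Rightarrow}
\newcommand{\step}{\hookrightarrow}
\newcommand{\into}{\rightsquigarrow}

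\title{Proving \texorpdfstring{\RF}{Lambda-RF} Sound without
Subtyping Transitivity or Narrowing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The calculus \RF{} of Borkowski, Vazou and Jhala has refinement types,
existential types and impredicative polymorphism, with subtyping driven by an
axiomatized implication relation. Its soundness proof inverts typing
derivations, and for that it needs transitivity of subtyping and narrowing.
We prove progress, preservation of refined types and type safety without
these lemmas. In their place we use a predicate saying that an application of
a closed value takes one well-typed step. The proof assumes a subset of the
original requirements on primitives and implication, and reads the original
rules with three stated conventions on conjunction, selfification and
equality.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

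A refinement type such as $\rt{\Int}{1\le z}$ pairs a base type with a
predicate. A checker silently accepts a term of this type where
$\rt{\Int}{0\le z}$ is expected, once an oracle confirms that the first
predicate implies the second. Borkowski, Vazou and Jhala~\cite{BVJ22},
henceforth BVJ, designed \RF{} to study how these conversions interact with
polymorphism. Their main theorem is that a closed term of type $t$ is a value
or steps to a term of the same refined type $t$, and so never gets stuck.

Their proof develops a structural theory of subtyping in arbitrary
environments. The theorem, however, concerns a single step of a closed term.
We show that most of that theory can be dropped, by making three changes.

\mypara{1. Readiness}
We never ask what a value of function type looks like. We ask only that
applying it to a well-typed argument takes a well-typed step. This property
passes from a subtype to a supertype by a short induction. It replaces
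inversion of typing and canonical forms, and it leaves no use for
transitivity of subtyping or for narrowing (\S\ref{sec:ready}).

\mypara{2. Closed Substitution}
As a result, the only things ever substituted into a typing or subtyping
derivation are closed values and closed types. Exact typing is then needed
only for closed values, and environments need not be well-formed
(\S\ref{sec:subst}).

\mypara{3. Monotonicity}
Substitution has two difficult cases, selfified variables and refined type
variables. Both follow from one lemma, which says that conjoining a predicate
to a type is monotone (\S\ref{sec:mono}).

\smallskip
The result is Theorem~\ref{thm:sound}, which gives progress, preservation and
type safety for all of \RF. It assumes BVJ's requirements on primitives and
implication, less some clauses that we do not use. Type variables may be
instantiated with any type of the right kind, including existential and
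polymorphic types. In three places the printed rules have to be interpreted,
and \S\ref{sec:conv} states how we do so. The proof is self-contained and has
not been mechanized.

\section{Overview}\label{sec:overview}

\mypara{Why Transitivity and Narrowing Arise}
To type the reduct of $(\lambda x.e)\,w$, one usually recovers a typing of the
body $e$. The abstraction may have reached its type through many
subsumptions, such as
\[
  (\fun{x}{s_1}{s_2})\ \sub\ (\exi{y}{s}{t'})\ \sub\ (\fun{x}{t_1}{t_2}).
\]
BVJ collapse the chain by transitivity and then use narrowing to retype $e$
under $x{:}t_1$. Transitivity goes under binders, so it needs narrowing again,
as well as substitution of open values. These in turn need exact typing of
open values.

\mypara{Moving the Argument Instead}
We leave the chain and the body alone. The closed argument $w$ travels
backwards along the chain, by one subsumption at each link between function
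types. It is substituted into the body at the type $s_1$ for which the body
was checked. The closed result then travels forwards in the same way. An
existential in the chain only asks us to remember a closed witness until it is
used. Readiness packages this argument as an invariant.

\mypara{Proof Landscape}
After the routine facts of \S\ref{sec:basic}, the proof is a sequence of four
lemmas:
\[
 \text{Monotonicity}\ \longrightarrow\ \text{Exact Typing}\ \longrightarrow\
 \text{Substitution}\ \longrightarrow\ \text{Readiness}.
\]
Section~\ref{sec:sound} starts from the theorem and visits them from right to
left. Table~\ref{tab:compare} compares the two developments.

\begin{table}[t]
\caption{What becomes of the ingredients of the original proof.}
\label{tab:compare}
\small
\begin{tabular}{ll}
\toprule
\textbf{BVJ} & \textbf{This paper}\\
\midrule
Transitivity of subtyping & not needed\\
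Narrowing, for three judgments and as an axiom & not needed\\
Well-formedness of environments & not needed\\
Inversion of typing and canonical forms & replaced by Lemma~\ref{lem:ready}\\
Substitution of open values and types in (sub)typing
  & closed ones only (Lemma~\ref{lem:subst})\\
Exact typing in every environment & empty environment only (Lemma~\ref{lem:exact})\\
Exact subtyping, and instantiation of refined type variables
  & merged in Lemma~\ref{lem:mono}\\
Weakening and facts about well-formedness & kept (\S\ref{sec:basic})\\
\bottomrule
\end{tabular}
\end{table}

\mypara{Why Erasure Is Not Enough}
A well-typed term of \RF{} is a well-typed term of System~F
(Lemma~\ref{lem:basic}(2)). If the primitives are safe at their erased types,
then the bare statement that programs do not get stuck follows from the safety
of System~F~\cite{TAPL}. That shortcut does not preserve refined types, and it
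does not cover a primitive that is defined only on a refined domain. We prove
the full statement and do not use the shortcut.

\section{Language}\label{sec:lang}

This section and the next recall the calculus of~\cite{BVJ22}.

\subsection{Syntax}
\[
\begin{array}{lrcl}
\text{Values} & v,w &::=& c \mid x \mid \lambda x.e \mid \Lambda\alpha{:}k.e\\
\text{Terms} & e &::=& v \mid e\,e \mid e[t] \mid \letin{x}{e}{e} \mid e:t\\
\text{Kinds} & k &::=& B \mid \star\\
\text{Base types} & b &::=& \Bool \mid \Int \mid \alpha\\
\text{Types} & s,t,u &::=& \rt{b}{p} \mid \fun{x}{s}{t} \mid \exi{x}{s}{t}
                           \mid \all{\alpha}{k}{t}\\
\text{Bindings} & d &::=& x{:}t \mid \alpha{:}k\\
\text{Environments} & \Gamma &::=& \varnothing \mid d,\Gamma
\end{array}
\]
Refinements $p,q,r$ are conjunctions of terms. We always call the refined
variable $z$, and write $b$ for $\rt{b}{\true}$. Environments grow to the left
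and bind distinct names. We write $\exists\Delta.\,t$ for $t$ under a possibly
empty sequence $\Delta$ of existential binders.

\mypara{Erasure}
The System~F type $\er{t}$ is given by
\[
\er{\rt{b}{p}}=b,\quad \er{\fun{x}{s}{t}}=\er{s}\to\er{t},\quad
\er{\exi{x}{s}{t}}=\er{t},\quad \er{\all{\alpha}{k}{t}}=\all{\alpha}{k}{\er{t}}.
\]

\mypara{Strengthening and Selfification}
Two operations add a conjunct to a type:
\[
\begin{array}{rcl}
(\exists\Delta.\,\rt{b}{r})\sqcap p &=& \exists\Delta.\,\rt{b}{p\wedge r},\\
\self(\exists\Delta.\,\rt{b}{r},\,v,\,B) &=& \exists\Delta.\,\rt{b}{r\wedge(z=v)}.
\end{array}
\]
Here $\Delta$ captures no variable of $p$ or $v$. In all other cases both
operations return the type unchanged. BVJ write $\mathsf{strengthen}(t,p,z)$
for $t\sqcap p$.

\mypara{Substitution}
The letter $\sigma$ ranges over the substitutions $[v/x]$ and $[u/\alpha]$.
They avoid capture and act componentwise, with one exception:
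\[
 \rt{\alpha}{p}\,[u/\alpha]\;=\;u\sqcap p[u/\alpha].
\]

\subsection{Dynamic Semantics}

Partial functions $\delta$ and $\delta_T$ interpret the primitives. The
reductions are
\[
\begin{array}{rcl@{\qquad}rcl@{\qquad}rcl}
c\,v &\step& \delta(c,v) &
(\lambda x.e)\,v &\step& e[v/x] &
\letin{x}{v}{e} &\step& e[v/x]\\
c[u] &\step& \delta_T(c,\er{u}) &
(\Lambda\alpha{:}k.e)[u] &\step& e[u/\alpha] &
v:t &\step& v
\end{array}
\]
together with $E\langle e\rangle\step E\langle e'\rangle$ whenever
$e\step e'$, for the frames
\[
 E ::= \square\,e \mid v\,\square \mid \square[t] \mid \letin{x}{\square}{e}
       \mid \square:t .
\]
Values do not step, so at most one rule applies to any term. By induction,
reduction is deterministic.

\section{Static Semantics}\label{sec:static}

\subsection{Well-formedness, Typing and Subtyping}

Figure~\ref{fig:rules} gives the rules. We omit empty environments. Every
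well-formed type has kind $\star$, so we write $\Gamma\wf t$ for
$\Gamma\wf t:\star$. The judgment $\vdash_F$ in \rn{WF-Refn} is ordinary
System~F typing with \textsf{let} and annotations. In it, $c$ has type
$\er{\ty(c)}$, types written in terms are erased before use, and the types of
kind $B$ are $\Int$, $\Bool$ and the variables of kind $B$.

All judgments are well scoped. As in BVJ, binders are treated
cofinitely~\cite{Aydemir08}: a premise or hypothesis that adds a new name to
the environment is asserted for all but finitely many choices of that name.
We leave the renaming implicit.

\begin{figure}[t]
\small
\textbf{Well-formedness}
\begin{mathpar}
\inferrule[WF-Base]{b\in\{\Int,\Bool\}}{\Gamma\wf b:B}\and
\inferrule[WF-Var]{\alpha{:}k\in\Gamma}{\Gamma\wf\alpha:k}\and
\inferrule[WF-Refn]{\Gamma\wf b:B\\ z{:}b,\er{\Gamma}\vdash_F p:\Bool}
  {\Gamma\wf\rt{b}{p}:B}\and
\inferrule[WF-Kind]{\Gamma\wf t:B}{\Gamma\wf t:\star}\and
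\inferrule[WF-Func]{\Gamma\wf s\\ x{:}s,\Gamma\wf t}
  {\Gamma\wf\fun{x}{s}{t}:\star}\and
\inferrule[WF-Exis]{\Gamma\wf s\\ x{:}s,\Gamma\wf t:k}
  {\Gamma\wf\exi{x}{s}{t}:k}\and
\inferrule[WF-Poly]{\alpha{:}k,\Gamma\wf t}{\Gamma\wf\all{\alpha}{k}{t}:\star}
\end{mathpar}
\textbf{Typing}
\begin{mathpar}
\inferrule[T-Prim]{ }{\Gamma\vdash c:\ty(c)}\and
\inferrule[T-Var]{x{:}t\in\Gamma\\ \Gamma\wf t:k}{\Gamma\vdash x:\self(t,x,k)}\and
\inferrule[T-Abs]{x{:}s,\Gamma\vdash e:t\\ \Gamma\wf s}
  {\Gamma\vdash\lambda x.e:\fun{x}{s}{t}}\and
\inferrule[T-App]{\Gamma\vdash e:\fun{x}{s}{t}\\ \Gamma\vdash e':s}
  {\Gamma\vdash e\,e':\exi{x}{s}{t}}\and
\inferrule[T-TAbs]{\alpha{:}k,\Gamma\vdash e:t}
  {\Gamma\vdash\Lambda\alpha{:}k.e:\all{\alpha}{k}{t}}\and
\inferrule[T-TApp]{\Gamma\vdash e:\all{\alpha}{k}{t}\\ \Gamma\wf u:k}
  {\Gamma\vdash e[u]:t[u/\alpha]}\and
\inferrule[T-Let]{\Gamma\vdash e':s\\ x{:}s,\Gamma\vdash e:t\\ \Gamma\wf t}
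  {\Gamma\vdash\letin{x}{e'}{e}:t}\and
\inferrule[T-Ann]{\Gamma\vdash e:t\\ \Gamma\wf t}{\Gamma\vdash(e:t):t}\and
\inferrule[T-Sub]{\Gamma\vdash e:s\\ \Gamma\vdash s\sub t\\ \Gamma\wf t}
  {\Gamma\vdash e:t}
\end{mathpar}
\textbf{Subtyping}
\begin{mathpar}
\inferrule[S-Base]{z{:}b,\Gamma\vdash p\imp q}
  {\Gamma\vdash\rt{b}{p}\sub\rt{b}{q}}\and
\inferrule[S-Func]{\Gamma\vdash t_1\sub s_1\\ x{:}t_1,\Gamma\vdash s_2\sub t_2}
  {\Gamma\vdash\fun{x}{s_1}{s_2}\sub\fun{x}{t_1}{t_2}}\and
\inferrule[S-Poly]{\alpha{:}k,\Gamma\vdash s'\sub t'}
  {\Gamma\vdash\all{\alpha}{k}{s'}\sub\all{\alpha}{k}{t'}}\and
\inferrule[S-Witn]{\Gamma\vdash w:t_x\\ \Gamma\vdash s\sub t'[w/x]}
  {\Gamma\vdash s\sub\exi{x}{t_x}{t'}}\and
\inferrule[S-Bind]{x{:}s_x,\Gamma\vdash s'\sub t\\ x\notin\mathrm{fv}(t)}
  {\Gamma\vdash\exi{x}{s_x}{s'}\sub t}
\end{mathpar}
\caption{The static semantics of \RF.}
\label{fig:rules}
\end{figure}

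\subsection{Primitives and Implication}

A literal $c$ of base type $b\in\{\Int,\Bool\}$ has $\ty(c)=\rt{b}{z=c}$.
Every other constant has a function type or a polymorphic type. The type of
equality erases to $\all{\alpha}{B}{\alpha\to\alpha\to\Bool}$.

\begin{requirement}[Primitives]\label{req:prim}
For every constant $c$ we have $\wf\ty(c)$, and:
\begin{enumerate}
\item if $\ty(c)=\fun{x}{s}{t}$ and $\vdash v:s$, then $\delta(c,v)$ is
  defined and $\vdash\delta(c,v):t[v/x]$;
\item if $\ty(c)=\all{\alpha}{k}{t}$ and $\wf u:k$, then $\delta_T(c,\er{u})$
  is defined and $\vdash\delta_T(c,\er{u}):t[u/\alpha]$.
\end{enumerate}
\end{requirement}

To handle both sorts of variable together, we say that $\sigma$
\emph{instantiates $d$ in $\Gamma$} if either
\[
 d=x{:}s,\ \ \sigma=[v/x],\ \ \Gamma\vdash v:s
 \qquad\text{or}\qquad
 d=\alpha{:}k,\ \ \sigma=[u/\alpha],\ \ \Gamma\wf u:k .
\]

\begin{requirement}[Implication]\label{req:imp}
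The relation $\Gamma\vdash p\imp q$ satisfies the following.
\begin{itemize}
\item[(I1)] For each $\Gamma$ it is reflexive and transitive.
\item[(I2)] $\Gamma\vdash p\wedge q\imp p$ and $\Gamma\vdash p\wedge q\imp q$.
  If $\Gamma\vdash r\imp p$ and $\Gamma\vdash r\imp q$, then
  $\Gamma\vdash r\imp p\wedge q$.
\item[(I3)] It is preserved by inserting a fresh binding anywhere in $\Gamma$.
\item[(I4)] If $\Gamma',d,\Gamma\vdash p\imp q$ and $\sigma$ instantiates $d$
  in $\Gamma$, then $\Gamma'\sigma,\Gamma\vdash p\sigma\imp q\sigma$.
\item[(I5)] If $z{:}\rt{b}{r},\Gamma\vdash p\imp q$, then
  $z{:}b,\Gamma\vdash r\wedge p\imp r\wedge q$.
\end{itemize}
\end{requirement}

These are Requirements~1 and~2 of~\cite{BVJ22}, without the clause that
literals satisfy their refinements and without the Repetition and Narrowing
axioms.

\subsection{Conventions}\label{sec:conv}

We read the printed rules of~\cite{BVJ22} as follows.

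\mypara{(C1) Conjunction}
Conjunction of refinements is associative with unit $\true$. Formally, a
refinement is a finite list of terms, its \emph{conjuncts}; $\wedge$ is
concatenation and $\true$ is the empty list. A list has type $\Bool$ when all
its conjuncts do.

Associativity makes substitutions commute, and without the unit law
preservation is false. To see the latter, let
$g=\Lambda\beta{:}{\star}.\,(\Lambda\alpha{:}{\star}.\lambda x.x)[\beta]$.
It would have a type $t$ containing $\rt{\beta}{\true\wedge\true}$, which would
be ill-formed. Then $(\lambda y.g)\,0$ has type $\exi{y}{\ty(0)}{t}$. Its
reduct $g$ could receive that type only from \rn{T-Sub}, which demands
well-formedness.

\mypara{(C2) Selfification}
We take $\self(t,v,\star)=t$, as in \S\ref{sec:lang}. The printed definition
has no clause for a base type at kind $\star$. One is needed to type a
variable whose type is a $\star$-kinded $\alpha$, and such a type cannot be
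refined.

\mypara{(C3) Equality}
BVJ elide the type argument of $=$ in refinements. So do we: inside a
refinement we do not distinguish ${=}[u]$ from ${=}[\er{u}]$, which step to the
same term. Thus $(z=y)[u/\alpha]$ is again $z=y$. A reader who prefers to keep
the two apart may assume instead the implication
$\Gamma\vdash{=}[\er{u}]\,z\,y\imp{=}[u]\,z\,y$ for closed $u$ of kind $B$.
Either form is used only once, in Lemma~\ref{lem:subst}.

\section{Basic Properties}\label{sec:basic}

We first record how the operations on types commute. For $x$ and $\alpha$
fresh for $\sigma$,
\begin{gather}
 t\sqcap\true=t,\qquad (t\sqcap q)\sqcap p=t\sqcap(p\wedge q),\qquad
 (t\sqcap p)\sigma=t\sigma\sqcap p\sigma,\label{eq:meet}\\
 t[v/x]\sigma=t\sigma[v\sigma/x],\qquad
 t[u/\alpha]\sigma=t\sigma[u\sigma/\alpha],\label{eq:comm}\\
 \er{t\sqcap p}=\er{\self(t,v,k)}=\er{t[v/x]}=\er{t},\qquad
 \er{t[u/\alpha]}=\er{t}[\er{u}/\alpha].\label{eq:erase}
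\end{gather}
All follow by induction on syntax. The first two equations
of~\eqref{eq:meet} come from (C1). For the rest, the only case that is not
componentwise is a refined type variable that gets replaced. There the third
equation of~\eqref{eq:meet} follows from the second, \eqref{eq:comm} follows
from the third, and the last equation of~\eqref{eq:erase} follows from
$\er{u\sqcap p}=\er{u}$.

\begin{lemma}[Structure]\label{lem:basic}\leavevmode
\begin{enumerate}
\item \emph{(Weakening)} Every judgment is preserved by inserting a fresh
  binding in the environment.
\item \emph{(Erasure)} If $\Gamma\wf t:k$, then $\er{t}$ has kind $k$ in
  $\er{\Gamma}$. If $\Gamma\vdash s\sub t$, then $\er{s}=\er{t}$. If
  $\Gamma\vdash e:t$, then $\er{\Gamma}\vdash_F e:\er{t}$.
\item \emph{(Base kind)} A type well-formed in $\Gamma$ has kind $B$ exactly
  when it is $\exists\Delta.\,\rt{b}{p}$ with $\Gamma\wf b:B$. In that case $p$
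  has type $\Bool$ in $z{:}b,\er{\Delta,\Gamma}$, and replacing $p$ by any
  other such refinement gives a type of kind $B$.
\item \emph{(Instantiation)} If $\Gamma',d,\Gamma\wf t:k$ and $\sigma$
  instantiates $d$ in $\Gamma$, then $\Gamma'\sigma,\Gamma\wf t\sigma:k$.
\item \emph{(Regularity)} If $\Gamma\vdash e:t$, then $\Gamma\wf t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Induct on derivations and reapply each rule, using (I3) at \rn{S-Base}.

(2) Prove the three claims in order, by induction on derivations
and~\eqref{eq:erase}. Rule \rn{T-Sub} disappears by the second claim. Every
other typing rule erases to its System~F counterpart.

(3) The derivation for $\exists\Delta.\,t_0$, with $t_0$ not existential,
consists of one for $t_0$ followed by \rn{WF-Exis} and \rn{WF-Kind}. Only
\rn{WF-Base}, \rn{WF-Var} and \rn{WF-Refn} can give $t_0$ kind $B$, and
\rn{WF-Refn} accepts any Boolean refinement.

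(4) First, $\sigma$ preserves System~F kinding and typing, acting on erased
types through its erasure. This is an induction on derivations: at the
replaced variable use (2) and (1), and elsewhere reapply the rule. Now induct
on the derivation for $t$. Every rule can be reapplied, except \rn{WF-Var} and
\rn{WF-Refn} when $t=\rt{\alpha}{p}$ and $\sigma=[u/\alpha]$. For
\rn{WF-Var} we have $t\sigma=u$, and (1) applies. For \rn{WF-Refn}, $u$ has
kind $B$ and $p\sigma$ is Boolean when $z$ has type $\er{u}$. So
$u\sqcap p\sigma$ has kind $B$ by (1) and (3).

(5) Induct on the derivation. For \rn{T-Prim} use Requirement~\ref{req:prim}
and (1). For \rn{T-Var} at kind $B$ use (3), since $z=x$ is Boolean. The
components of a well-formed type are well-formed, so \rn{T-App} follows by
\rn{WF-Exis} and \rn{T-TApp} by (4). For \rn{T-Abs} and \rn{T-TAbs} use
\rn{WF-Func} and \rn{WF-Poly}. In the remaining cases the claim is a premise.
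\end{proof}

\begin{lemma}[Derived Rules]\label{lem:derived}\leavevmode
\begin{enumerate}
\item \emph{(Lookup)} If $x{:}s\in\Gamma$ and $\Gamma\wf s$, then
  $\Gamma\vdash x:s$.
\item \emph{(Reflexivity)} If $\Gamma\wf t$, then $\Gamma\vdash t\sub t$.
\item \emph{(Packing)} If $\Gamma\vdash w:s$, $\Gamma\vdash e:t[w/x]$ and
  $\Gamma\wf\exi{x}{s}{t}$, then $\Gamma\vdash e:\exi{x}{s}{t}$.
\item \emph{(Reordering)} If $\Gamma\vdash e:\exists\Delta.\,\rt{b}{p}$, and
  $q$ has the same set of conjuncts as $p$, then
  $\Gamma\vdash e:\exists\Delta.\,\rt{b}{q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) is \rn{T-Var} at kind $\star$. Hence \rn{S-Witn} with witness $x$,
followed by \rn{S-Bind}, shows that
\begin{equation}\label{eq:exis}
 \Gamma\wf s\ \text{ and }\ x{:}s,\Gamma\vdash t\sub t'
 \quad\text{imply}\quad \Gamma\vdash\exi{x}{s}{t}\sub\exi{x}{s}{t'}.
\end{equation}

(2) Induct on well-formedness, using \rn{S-Base} with (I1), \rn{S-Func},
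\rn{S-Poly} and~\eqref{eq:exis}.

(3) Regularity and (2) give $\Gamma\vdash t[w/x]\sub t[w/x]$. Apply
\rn{S-Witn} and \rn{T-Sub}.

(4) If $p$ is empty, so is $q$. Otherwise $b$ has kind $B$ by Regularity, and
the new type is well-formed by Lemma~\ref{lem:basic}(3). By (I1) and (I2), $p$
implies each conjunct of $q$, and therefore $q$. Apply \rn{S-Base},
then~\eqref{eq:exis} for each binder of $\Delta$, then \rn{T-Sub}.
\end{proof}

\section{\texorpdfstring{\RF}{Lambda-RF} Soundness}\label{sec:sound}

\begin{theorem}[Soundness]\label{thm:sound}
Read \RF{} with conventions (C1)--(C3), and assume
Requirements~\ref{req:prim} and~\ref{req:imp}. Let $\vdash e:t$.
\begin{enumerate}
\item \emph{(Progress)} Either $e$ is a value or $e\step e'$ for some $e'$.
\item \emph{(Preservation)} If $e\step e'$, then $\vdash e':t$.
\item \emph{(Type Safety)} If $e\step^{*}e'$, then $e'$ is a value or can step.
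\end{enumerate}
\end{theorem}

Write $e\into t$ if $e\step e'$ for some $e'$ with $\vdash e':t$. Let $|t|$ be
the number of leading existential binders of $t$, and note that
$|t[w/x]|=|t|$.

\begin{definition}[Readiness]
For a closed value $v$ and a closed type $t$, we define $v\models t$
(``$v$ is ready at $t$'') by recursion on $|t|$:
\[
\begin{array}{lcl}
v\models\rt{b}{p} && \text{always},\\
v\models\fun{x}{s}{t} &\text{iff}&
   v\,w\into t[w/x]\ \text{ for every value $w$ with }\vdash w:s,\\
v\models\all{\alpha}{k}{t} &\text{iff}&
   v[u]\into t[u/\alpha]\ \text{ for every type $u$ with }\wf u:k,\\
v\models\exi{x}{s}{t} &\text{iff}&
   v\models t[w/x]\ \text{ for some value $w$ with }\vdash w:s.
\end{array}
\]
\end{definition}

Only the last clause is recursive. The middle two refer to the typing
judgment, so it does not matter that $t[u/\alpha]$ may be larger than
$\all{\alpha}{k}{t}$.

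The theorem follows from two facts proved below. Closed values are ready at
their types (Lemma~\ref{lem:ready}), and closed substitutions preserve typing
(Lemma~\ref{lem:subst}).

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
We show by induction on $\vdash e:t$ that $e$ is a value or $e\into t$. This
gives (1). It gives (2) because reduction is deterministic and values do not
step. Part (3) then follows by induction on the number of steps.

Rule \rn{T-Var} cannot occur, and \rn{T-Prim}, \rn{T-Abs} and \rn{T-TAbs} type
values. For \rn{T-Sub}, use the induction hypothesis and apply \rn{T-Sub} to
the reduct, if there is one. For the other four rules, suppose first that
$e=E\langle e_0\rangle$ with $e_0$ not a value. By induction $e_0$ steps to a
term with the type that the premise gives $e_0$, and the same rule types the
reduct of $e$. Otherwise $e$ has one of the following forms.

\pfcase{$v\,w$} Here $\vdash v:\fun{x}{s}{t'}$, $\vdash w:s$ and
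$t=\exi{x}{s}{t'}$. Lemma~\ref{lem:ready} gives $v\,w\into t'[w/x]$. By
Regularity and Packing, the reduct has type $t$.

\pfcase{$v[u]$} Here $\vdash v:\all{\alpha}{k}{t'}$, $\wf u:k$ and
$t=t'[u/\alpha]$. Lemma~\ref{lem:ready} gives $v[u]\into t$.

\pfcase{$\letin{x}{v}{e_1}$} By Lemma~\ref{lem:subst}, the reduct $e_1[v/x]$
has type $t[v/x]=t$.

\pfcase{$v:t$} The reduct $v$ has type $t$ by the premise of \rn{T-Ann}.
\end{proof}

Each of the remaining lemmas uses only \S\ref{sec:basic} and the lemmas that
come after it.

\subsection{Readiness}\label{sec:ready}

\begin{lemma}[Readiness]\label{lem:ready}\leavevmode
\begin{enumerate}
\item If $\wf s$, $\wf t$, $\vdash s\sub t$ and $v\models s$, then
  $v\models t$.
\item If $\vdash v:t$, then $v\models t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Induct on $|s|+|t|$, with cases on the last rule of $\vdash s\sub t$, in
the notation of Figure~\ref{fig:rules}. The components of $s$ and $t$ are
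well-formed, and so are their instances below, by Lemma~\ref{lem:basic}(4).
For \rn{S-Base} there is nothing to prove.

\pfcase{\rn{S-Witn}} We have $t=\exi{x}{t_x}{t'}$, $\vdash w:t_x$ and
$\vdash s\sub t'[w/x]$. Since $|t'[w/x]|<|t|$, induction gives
$v\models t'[w/x]$. Hence $v\models t$.

\pfcase{\rn{S-Bind}} We have $s=\exi{x}{s_x}{s'}$ and
$x{:}s_x\vdash s'\sub t$. As $v\models s$, there is a value $w$ with
$\vdash w:s_x$ and $v\models s'[w/x]$. Lemma~\ref{lem:subst} gives
$\vdash s'[w/x]\sub t$. Since $|s'[w/x]|<|s|$, induction gives $v\models t$.

\pfcase{\rn{S-Func}} We have $\vdash t_1\sub s_1$ and
$x{:}t_1\vdash s_2\sub t_2$. Let $\vdash w:t_1$. Then $\vdash w:s_1$ by
\rn{T-Sub}, so $v\,w\into s_2[w/x]$. Lemma~\ref{lem:subst} gives
$\vdash s_2[w/x]\sub t_2[w/x]$, so $v\,w\into t_2[w/x]$ by \rn{T-Sub}.

\pfcase{\rn{S-Poly}} We have $\alpha{:}k\vdash s'\sub t'$. Let $\wf u:k$. Then
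$v[u]\into s'[u/\alpha]$. Lemma~\ref{lem:subst} gives
$\vdash s'[u/\alpha]\sub t'[u/\alpha]$, so $v[u]\into t'[u/\alpha]$ by
\rn{T-Sub}.

\smallskip
(2) Induct on the derivation. Case \rn{T-Prim} is
Requirement~\ref{req:prim}. For \rn{T-Abs} and \rn{T-TAbs}, the application
steps to an instance of the body, which has the required type by
Lemma~\ref{lem:subst}. Case \rn{T-Sub} follows from (1) and Regularity. No
other rule types a value in the empty environment.
\end{proof}

\subsection{Substitution}\label{sec:subst}

\begin{lemma}[Closed Substitution]\label{lem:subst}
Let $\sigma$ instantiate $d$ in the empty environment.
\begin{enumerate}
\item If $\Gamma,d\vdash e:t$, then $\Gamma\sigma\vdash e\sigma:t\sigma$.
\item If $\Gamma,d\vdash s\sub t$, then
  $\Gamma\sigma\vdash s\sigma\sub t\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We induct on the two derivations simultaneously. Every rule other than
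\rn{S-Base} and \rn{T-Var} is reapplied to the induction hypotheses, with its
well-formedness premises supplied by Lemma~\ref{lem:basic}(4). For
\rn{T-Prim} this uses that $\ty(c)$ is closed. For \rn{T-TApp} and
\rn{S-Witn} it uses~\eqref{eq:comm}, and that $\sigma$ sends values to values.

\pfcase{\rn{S-Base}} From $z{:}b,\Gamma,d\vdash p\imp q$, (I4) gives
$z{:}b\sigma,\Gamma\sigma\vdash p\sigma\imp q\sigma$. If $\sigma$ does not
replace $b$, reapply the rule. Otherwise $b=\alpha$, $\sigma=[u/\alpha]$ and
$b\sigma=u$. By Weakening and Reflexivity, $\Gamma\sigma\wf u$ and
$\Gamma\sigma\vdash u\sub u$. Lemma~\ref{lem:mono} then gives
$\Gamma\sigma\vdash u\sqcap p\sigma\sub u\sqcap q\sigma$, which is the goal.

\pfcase{\rn{T-Var}, at the replaced variable} Here $d=x{:}s$, $\sigma=[v/x]$
and $\vdash v:s$. By Regularity $s$ is well-formed and closed, so the goal is
$\Gamma\sigma\vdash v:\self(s,v,k)$. If $k=\star$, weaken $\vdash v:s$. If
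$k=B$, then $\er{s}$ is $\Int$ or $\Bool$ by Lemma~\ref{lem:basic}(3), and we
weaken the conclusion of Lemma~\ref{lem:exact}.

\pfcase{\rn{T-Var}, at another variable} Here $y{:}s\in\Gamma$ and $s$ has
kind $k$. Lemma~\ref{lem:basic}(4) and \rn{T-Var} give
$\Gamma\sigma\vdash y:\self(s\sigma,y,k)$. This is the required type
$\self(s,y,k)\sigma$, unless $k=B$, $s=\exists\Delta.\,\rt{\alpha}{p}$ and
$\sigma=[u/\alpha]$. In that case $u$ has kind $B$, say
$u=\exists\Delta'.\,\rt{b}{r}$, and by (C3)
\[
\begin{array}{rcl}
\self(s\sigma,y,B) &=&
  \exists\Delta\sigma.\,\exists\Delta'.\,\rt{b}{p\sigma\wedge r\wedge(z=y)},\\
\self(s,y,B)\sigma &=&
  \exists\Delta\sigma.\,\exists\Delta'.\,\rt{b}{p\sigma\wedge(z=y)\wedge r}.
\end{array}
\]
Reordering completes the case. (With the second form of (C3), the first
refinement still implies each conjunct of the second, and those conjuncts are
Boolean. This is all that the proof of Reordering uses.)
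\end{proof}

\subsection{Exact Typing and Monotonicity}\label{sec:mono}

\begin{lemma}[Closed Exact Typing]\label{lem:exact}
If $\vdash v:s$ and $\er{s}\in\{\Int,\Bool\}$, then $\vdash v:\self(s,v,B)$.
\end{lemma}

\begin{proof}
The derivation obtains $\vdash v:s_0$ by \rn{T-Prim}, \rn{T-Abs} or
\rn{T-TAbs}, and continues by \rn{T-Sub} along a chain
$s_0\sub\dots\sub s_n=s$. By Lemma~\ref{lem:basic}, all the $s_i$ are
well-formed and erase to $b=\er{s}$. So $v$ is a literal and $s_0=\rt{b}{q}$,
where $q$ is $z=v$.

Reordering gives $\vdash v:s_0\sqcap q$. Each $s_i\sqcap q$ is well-formed by
Lemma~\ref{lem:basic}(3). Since $q$ implies itself, Lemma~\ref{lem:mono} gives
$\vdash s_i\sqcap q\sub s_{i+1}\sqcap q$ for $i<n$. After $n$ uses of
\rn{T-Sub} we have $\vdash v:s\sqcap q$, and Reordering turns this type into
$\self(s,v,B)$.
\end{proof}

\begin{lemma}[Monotonicity]\label{lem:mono}
If $\Gamma\wf s$, $\Gamma\vdash s\sub t$ and $z{:}s,\Gamma\vdash p\imp q$, then
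$\Gamma\vdash s\sqcap p\sub t\sqcap q$.
\end{lemma}

\begin{proof}
Induct on the derivation of $\Gamma\vdash s\sub t$. For \rn{S-Func} and
\rn{S-Poly}, neither type changes.

\pfcase{\rn{S-Base}} We have $s=\rt{b}{r}$, $t=\rt{b}{r'}$ and
$z{:}b,\Gamma\vdash r\imp r'$. In this environment (I5) gives
$r\wedge p\imp r\wedge q$. So by (I1) and (I2), $p\wedge r$ implies both $q$
and $r'$, and hence $q\wedge r'$. Apply \rn{S-Base}.

\pfcase{\rn{S-Witn}} We have $t=\exi{x}{t_x}{t'}$, $\Gamma\vdash w:t_x$ and
$\Gamma\vdash s\sub t'[w/x]$. Induction gives
$\Gamma\vdash s\sqcap p\sub t'[w/x]\sqcap q$. The right side is
$(t'\sqcap q)[w/x]$, since $x$ is not free in $q$. Apply \rn{S-Witn}.

\pfcase{\rn{S-Bind}} We have $s=\exi{x}{s_x}{s'}$ and
$x{:}s_x,\Gamma\vdash s'\sub t$, and $s'$ is well-formed in
$x{:}s_x,\Gamma$. Put $\Gamma'=z{:}s',x{:}s_x,\Gamma$. Lookup gives
$\Gamma'\vdash x:s_x$ and $\Gamma'\vdash z:s'$, so $\Gamma'\vdash z:s$ by
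Packing. Take the hypothesis on $p$ and $q$ at another fresh name $z'$, and
weaken it by (I3) to
\[
  z'{:}s,\Gamma'\vdash p[z'/z]\imp q[z'/z].
\]
Variables are values, so (I4) applies to $[z/z']$ and gives
$\Gamma'\vdash p\imp q$. Induction now gives
$x{:}s_x,\Gamma\vdash s'\sqcap p\sub t\sqcap q$. Apply \rn{S-Bind}.
\end{proof}

This completes the proof of Theorem~\ref{thm:sound}.

\section{Related Work}\label{sec:related}

\mypara{Soundness of \RF}
The calculus, the requirements and the theorem are due to BVJ, whose proofs
are the only earlier ones that we know. We follow the statement in their 2022
paper~\cite{BVJ22}. The published version~\cite{BVJ24} adds a mechanization in
Coq. Lemmas~\ref{lem:subst} and~\ref{lem:exact} are closed forms of their
substitution and exact typing lemmas, and Lemma~\ref{lem:mono} adapts their
lemma on selfified subtyping to arbitrary predicates. Their transitivity proof
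also inducts on a measure of types, and it also resolves \rn{S-Witn} against
\rn{S-Bind} by substituting the witness. Lemma~\ref{lem:ready} keeps that step
but never descends into a function type or a polymorphic type, which is why
narrowing disappears. In turn, \RF{} takes existential types from Knowles and
Flanagan~\cite{KF09}, selfification from Ou et al.~\cite{Ou04}, and axiomatic
implication from Lehmann and Tanter~\cite{LT16}.

\mypara{Syntactic Soundness with Subtyping}
The overall method is that of Wright and Felleisen~\cite{WF94}. The idea of
describing the types of a value by an auxiliary relation, and proving that
relation closed under subtyping, is known from the metatheory of DOT. Examples
are the possible types of Amin et al.~\cite{Amin16} and the invertible typing
of Rapoport et al.~\cite{Rapoport17}. The latter proof still recovers a typing
of the function body, by narrowing. He, Jia and Rompf~\cite{HJR26} avoid
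transitivity elimination for an extension of $F_{<:}$ by using its domain and
range types and an approximation of subtyping by shapes. Readiness has the
form of a logical predicate in the style of Tait~\cite{Tait67}, with the
recursive occurrences at function and polymorphic types replaced by syntactic
typing.

\mypara{Semantic Soundness}
Other polymorphic refinement calculi have been justified by models. Hamza,
Voirol and Kun\v{c}ak~\cite{HVK19} use reducibility. Bovel, Kun\v{c}ak and
Odersky~\cite{BKO26} use semantic typing over a definitional interpreter.
Ferrarini, Vazou and Kavvos~\cite{FVK27} use partial equivalence relations.
Such models show that refinements are true of values, which
Theorem~\ref{thm:sound} does not claim. Conversely, a model does not supply a
typing derivation for a reduct. It also needs a valid implication relation,
whereas Requirement~\ref{req:imp} holds even of the oracle that accepts every
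implication.

\section{Conclusions \& Future Work}

Under the original requirements and conventions (C1)--(C3), progress and
preservation for \RF{} follow from routine structural facts, closed
substitution, and an induction on the number of leading existentials. Two
questions remain open here. One is how much of the saving survives
mechanization, where the bookkeeping of \S\ref{sec:basic} weighs more than it
does on paper. The other is whether readiness extends to refined datatypes,
with one clause for each elimination form.

\end{document}
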